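# A replica-free derivation of the detectability limit for networks with an overlapping structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noguchi and Kawamoto used the replica method and the effective medium approximation to obtain equations for the leading eigenvalue, the bulk edge, and the detectability limit of an overlapping stochastic block model. We give a short rigorous derivation of the same equations, based on one determinant identity and one finite-dimensional saddle-point integral. We prove that they hold exactly, at fixed degrees, for the limiting roots of the average characteristic polynomial. We also prove that they are not exact in general for the average of the largest eigenvalue itself.

## I. Introduction

Spectral clustering divides a graph into two communities according to the signs of an eigenvector. For a graph with $N$ nodes, $m$ edges, adjacency matrix $A$, and degree vector $d$, a standard choice is the leading eigenvector of the modularity matrix $M=A-dd^\top/2m$. As the community structure weakens, the corresponding eigenvalue approaches the bulk of the spectrum. The point at which they meet is called the detectability limit.

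Noguchi and Kawamoto [1], extending Refs. [2, 3], located this limit for two overlapping communities. Their main result is a system of algebraic equations, reproduced as Eqs. (9)–(11) below. Its derivation involves the replica trick, replica symmetry, a Gaussian-mixture ansatz, the effective medium approximation (EMA), and an extremization over nine families of variables. We know of no other derivation.

In this paper, we obtain these equations without any of those steps. We average the characteristic polynomial first and take its largest root afterward. The average is a single coefficient of an explicit polynomial, and the saddle-point equation for that coefficient is the EMA equation.

Several earlier ideas are used. Marcus, Spielman, and Srivastava [4] evaluated average characteristic polynomials over random permutations, and Hall, Puder, and Sawin [5] explained such evaluations by the irreducibility of exterior powers. Our determinant identity applies their idea to half-edges. The real-rootedness argument is standard [6], and our expression for the bulk edge is of the min–max type introduced by Lehner [7]. A different setting in which an EMA becomes exact is treated in Ref. [8]. It is well known that the EMA misses eigenvalues caused by local degree fluctuations [2, 9, 10]. A related discrepancy between free-probability predictions and typical irregular graphs is established in Ref. [11].

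The scope of our result should be noted. Reference [1] offers its equations as an approximation to the average largest eigenvalue. Read as an exact identity, that statement is false (Proposition 3), so we do not prove it. We prove all of the equations, including the transition of the order parameter, as exact statements about the average characteristic polynomial. The average is taken over the pairing version of the model, which allows loops and multiple edges.

Section II defines the model, and Sec. III states the results. Section IV discusses their accuracy and the effects of the overlap, and Sec. V is a summary. Appendices A and B contain the whole proof of the main result. Appendix C supports Sec. IV.

## II. Overlapping stochastic block model

We work with the microcanonical stochastic block model (SBM). Reference [1] treats the canonical SBM by fixing the degrees at their means, which leads to the same equations.

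### A. Microcanonical SBM

There are $K$ blocks. Block $V_k$ has $N_k=p_kN$ nodes, with $p_k>0$, and each of them carries $c_k\ge3$ half-edges. We write $h_k=c_kN_k$ and fix a stochastic matrix $P$ with $h_kP_{kl}=h_lP_{lk}$. The half-edges are paired uniformly at random, subject to the condition that exactly $h_kP_{kl}$ half-edges of block $k$ have their partners in block $l$. The limit $N\to\infty$ is taken with $p,c,P$ fixed, along the sizes for which a pairing exists. These are the multiples of a smallest size $N_0$.

Let $J$ be the $2m\times2m$ permutation matrix of the pairing. Let $S$ be the $2m\times N$ incidence matrix between half-edges and nodes. Let $Y$ be the $2m\times K$ matrix whose column $y_k$ is the indicator of the half-edges of block $k$, normalized to unit length. For a real symmetric $K\times K$ matrix $C$, we put

$$
M_C=S^\top(J-YCY^\top)S. \tag{1}
$$

The choice $C=0$ gives $A$. The choice $C=ww^\top$, with $w_k=\sqrt{h_k/2m}$, gives $M$.

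A vector $a=(a_1,\dots,a_K)$ also denotes the diagonal matrix that multiplies the coordinates of block $k$ by $a_k$. Products, quotients, and inequalities of such vectors are componentwise.

### B. Overlapping microcanonical SBM

The model of Ref. [1] has two community blocks $V_1,V_3$ and an overlapping block $V_2$. Its parameters are $p\propto(1,\alpha,1)$, $c_3=c_1$, and

$$
c_kP_{kl}=c_1B_{kl},\qquad
B=\frac1{1+\alpha+\epsilon}
\begin{pmatrix}1&\alpha&\epsilon\\ 1&\sigma\alpha&1\\ \epsilon&\alpha&1\end{pmatrix}. \tag{2}
$$

Here, $\alpha>0$ and $\sigma\ge0$ control the size and the density of the overlap, and $0\le\epsilon\le1$ controls the mixing between the community blocks. The second row requires $c_1(2+\sigma\alpha)=c_2(1+\alpha+\epsilon)$. We write

$$
\Gamma=P_{11}-P_{13}=\frac{1-\epsilon}{1+\alpha+\epsilon}.
$$

## III. Analysis of the average characteristic polynomial

### A. Spectrum of a general SBM

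The matrix $a-J$ is a direct sum, over the edges, of the matrices $\left(\begin{smallmatrix}a_k&-1\\-1&a_l\end{smallmatrix}\right)$. It is positive definite on the convex set

$$
\mathcal A=\{a>0:\ a_ka_l>1\text{ whenever }P_{kl}>0\}.
$$

With $\kappa_k=1-1/c_k$, we define

$$
G_k(a)=\sum_l\frac{P_{kl}}{a_k-1/a_l},\qquad T_k(a)=\frac{\kappa_k}{G_k(a)}, \tag{3}
$$

$$
R(a)=Y^\top(a-J)^{-1}Y,\qquad R_{kl}=\delta_{kl}G_k+\frac{\sqrt{P_{kl}P_{lk}}}{a_ka_l-1}. \tag{4}
$$

Terms with $P_{kl}=0$ are omitted throughout. The number $G_k$ is the mean diagonal entry of $(a-J)^{-1}$ in block $k$. None of these quantities depends on $N$ or on the pairing.

Consider the equation

$$
a=\phi/c+T(a) \tag{5}
$$

and the number

$$
\lambda_{\rm b}=\inf_{a\in\mathcal A}\ \max_k\ c_k\bigl(a_k-T_k(a)\bigr). \tag{6}
$$

For $\phi>\lambda_{\rm b}$, Eq. (5) has a largest solution $a(\phi)\in\mathcal A$, which extends continuously to $\phi=\lambda_{\rm b}$ (Appendix A 2). Along this branch, we set

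$$
H(\phi)=R(a)^{-1}-T(a)+C. \tag{7}
$$

**Theorem 1.** *The polynomial $\chi_N(\phi)=\mathbb E\det(\phi-M_C)$ has only real roots, which behave as follows when $N\to\infty$.*

1. *The function $\det H$ has finitely many zeros in $(\lambda_{\rm b},\infty)$. If $\phi>\lambda_{\rm b}$ is not one of them, the roots of $\chi_N$ above $\phi$ converge, with multiplicity, to the zeros above $\phi$.*
2. *For every $\delta>0$, the fraction of roots within $\delta$ of $\lambda_{\rm b}$ has a positive lower limit.*

Thus, $\lambda_{\rm b}$ is the bulk edge, and the zeros of $\det H$ are the isolated roots. The proof rests on the identity

$$
\chi_N(\phi)=\prod_k\frac{c_k^{N_k}}{\binom{h_k-1}{N_k-1}}\ \Bigl[\prod_kt_k^{\kappa_kh_k}\Bigr]F_N,
\qquad
F_N=\det\bigl(\phi/c+t-J+Y(C-t)Y^\top\bigr), \tag{8}
$$

where the square brackets extract a coefficient. The term of rank at most $K$ contributes only a prefactor, which yields $\det H$. The saddle-point condition for the rest is $t_kG_k(\phi/c+t)=\kappa_k$, which is Eq. (5).

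### B. Spectrum and detectability limit with an overlap

For the model (2), the largest solution has $a_1=a_3$ by symmetry. In terms of $\hat a_k=a_k-1/G_k$, Eqs. (3) and (5) read

$$
\begin{aligned}
\phi&=a_1+(c_1-1)\hat a_1=a_2+(c_2-1)\hat a_2,\\
\frac{1+\alpha+\epsilon}{a_1-\hat a_1}&=\frac{(1+\epsilon)a_1}{a_1^2-1}+\frac{\alpha a_2}{a_1a_2-1},\\
\frac{2+\sigma\alpha}{a_2-\hat a_2}&=\frac{\sigma\alpha a_2}{a_2^2-1}+\frac{2a_1}{a_1a_2-1}.
\end{aligned} \tag{9}
$$

The result of Ref. [1] is that the leading eigenvalue $\phi$ is determined by Eq. (9) and one more condition. In the detectable phase, the condition is

$$
\frac1{a_1-\hat a_1}=\frac{(c_1-1)\Gamma}{a_1^2-1}. \tag{10}
$$

In the undetectable phase, it is

$$
D\equiv D_{11}D_{22}-\frac{2\alpha}{(a_1a_2-1)^4}=0, \tag{11}
$$

where

$$
\begin{aligned}
D_{11}&=\frac{(1+\epsilon)(a_1^2+1)}{(a_1^2-1)^2}+\frac{\alpha a_2^2}{(a_1a_2-1)^2}-\frac{1+\alpha+\epsilon}{\kappa_1(a_1-\hat a_1)^2},\\
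D_{22}&=\frac{\sigma\alpha(a_2^2+1)}{(a_2^2-1)^2}+\frac{2a_1^2}{(a_1a_2-1)^2}-\frac{2+\sigma\alpha}{\kappa_2(a_2-\hat a_2)^2}.
\end{aligned}
$$

The detectability limit is the set of parameters at which both conditions hold.

Reference [1] assumes that the eigenvector has mean zero on $V_2$ and opposite means on $V_1$ and $V_3$. We impose this symmetry by restricting the quadratic form of $M$ to

$$
\mathcal X=\Bigl\{x:\ \sum_{i\in V_2}x_i=\sum_{i\in V_1\cup V_3}x_i=0\Bigr\}. \tag{12}
$$

The unrestricted matrix is covered by Theorem 1.

To define the order parameter, let $x_0=(\mathbf 1_{V_1}-\mathbf 1_{V_3})/\sqrt{2N_1}$. Under the perturbation $\tau x_0x_0^\top$, a simple eigenvalue with unit eigenvector $x$ moves at the rate $(x_0^\top x)^2$. We therefore let $\lambda_N(\tau)$ be the largest root of the average characteristic polynomial of $M+\tau x_0x_0^\top$ restricted to $\mathcal X$. Its response to $\tau$ plays the role of the order parameter $m_{11}^2$ of Ref. [1].

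**Theorem 2.** *For the overlapping SBM, this polynomial is real-rooted and has bulk edge $\lambda_{\rm b}$, and $\lambda_N(\tau)$ converges to a limit $\lambda(\tau)$. On the branch $a(\phi)$, $\phi\ge\lambda_{\rm b}$, of solutions of Eq. (9), the following statements hold.*

1. *Equation (11) holds at $\phi=\lambda_{\rm b}$, and $D>0$ for $\phi>\lambda_{\rm b}$.*
2. *Equation (10) holds for at most one value $\phi=\lambda_{\rm iso}$. If this value exists, $\lambda(0)=\lambda_{\rm iso}$. Otherwise, $\lambda(0)=\lambda_{\rm b}$.*
3. *If $\lambda_{\rm iso}$ exists, the order parameter is $\lambda'(0+)=D/(D+\beta)$, evaluated at $\lambda_{\rm iso}$, where $\beta$ is a positive continuous function on the branch. Otherwise, $\lambda'(0+)=0$.*

*In particular, the isolated root meets the bulk and loses its order parameter precisely when Eqs. (10) and (11) hold together.*

## IV. Accuracy of the equations and effects of the overlap

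### A. Leading eigenvalue of a graph instance

A large graph contains rare regions in which every node has the highest degree. These regions prevent Eqs. (9)–(11) from being exact for the largest eigenvalue itself.

**Proposition 3.** *Suppose that $\sigma>0$ and $c_1\ne c_2$, and let $c_*=\max(c_1,c_2)$. Then*

$$
\lambda_{\rm b}<2\sqrt{c_*-1}\le\liminf_{N\to\infty}\mathbb E\,\lambda_{\max}(M).
$$

*This remains true if $M$ is restricted to $\mathcal X$, and if the graph is conditioned to be simple.*

For these models, the exact reading therefore fails throughout the undetectable phase. One example is $(c_1,c_2,\alpha,\epsilon,\sigma)=(10,12,\tfrac12,1,2)$, for which $\Gamma=0$. This does not conflict with the numerical agreement found at finite sizes in Ref. [1], because deep regions of this kind appear only in extremely large graphs.

### B. Effects of the size and density of the overlap

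For fixed $\alpha$, $\sigma$, and $\epsilon<1$, the limit $c_1\to\infty$ gives

$$
\lambda_{\rm iso}=(c_1-1)\Gamma+\frac1\Gamma+O(1/c_1), \tag{13}
$$

$$
\frac{\lambda_{\rm b}}{\sqrt{c_1}}\longrightarrow\inf_{b>0}\ \max_k\Bigl(b_k+\sum_l\frac{B_{kl}}{b_l}\Bigr). \tag{14}
$$

A larger overlap reduces $\Gamma$, and hence the leading term of the isolated root. The density $\sigma$ enters Eq. (13) only through the error term. On the other hand, the limit in Eq. (14) is nondecreasing in $\sigma$ and is at least $2\sqrt{\sigma\alpha/(1+\alpha+\epsilon)}$. These are the two mechanisms that Ref. [1] identified from numerical solutions.

## V. Summary

We derived the equations of Noguchi and Kawamoto from the coefficient formula (8). Equation (9) locates the saddle point, Eq. (11) states that the saddle point degenerates, and Eq. (10) states that the prefactor vanishes. The argument is the same for any number of blocks.

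The theorems concern the average characteristic polynomial. They do not determine the leading eigenvalue or the clustering accuracy of a typical irregular graph, for which the equations remain an approximation.

## References

1. C. Noguchi and T. Kawamoto, *Fragility of spectral clustering for networks with an overlapping structure*, arXiv:2003.02463.
2. T. Kawamoto and Y. Kabashima, Phys. Rev. E **91**, 062803 (2015).
3. T. Kawamoto and Y. Kabashima, EPL **112**, 40007 (2015).
4. A. W. Marcus, D. A. Spielman, and N. Srivastava, *Interlacing families IV: Bipartite Ramanujan graphs of all sizes*, arXiv:1505.08010.
5. C. Hall, D. Puder, and W. F. Sawin, *Ramanujan coverings of graphs*, arXiv:1506.02335.
6. D. G. Wagner, *Multivariate stable polynomials: theory and applications*, Bull. Amer. Math. Soc. **48**, 53 (2011).
7. F. Lehner, *Computing norms of free operators with matrix coefficients*, Amer. J. Math. **121**, 453 (1999).
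8. M. Pernici and G. M. Cicuta, *Proof of a conjecture on the infinite dimension limit of a unifying model for random matrix theory*, arXiv:1809.08444.
9. G. Biroli and R. Monasson, J. Phys. A **32**, L255 (1999).
10. G. Semerjian and L. F. Cugliandolo, *Sparse random matrices: the eigenvalue spectrum revisited*, arXiv:cond-mat/0202406.
11. A. Dogon and G. Maor, *Strong convergence for zig-zag products and typical spectra of irregular graphs*, arXiv:2611.09732.
12. W. Fulton and J. Harris, *Representation Theory: A First Course* (Springer, 1991), Proposition 3.12.
13. S. Janson, *The probability that a random multigraph is simple, II*, arXiv:1307.6344.

## Appendix A: Derivation of the spectrum of a general SBM

This appendix proves Theorem 1.

### 1. Average over the pairings

Put $U=Sc^{-1/2}$ and $Q=\phi/c-J+YCY^\top$. The columns of $U$ are orthonormal. If $\omega$ is their wedge product, then

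$$
\det(\phi-M_C)=\prod_kc_k^{N_k}\,\det(U^\top QU)=\prod_kc_k^{N_k}\;\omega^\top(\Lambda^NQ)\,\omega .
$$

Permutations of the half-edges within the blocks act transitively on the allowed pairings. We may therefore fix $J$ and apply a uniformly random permutation of this kind to $\omega$.

Let $E_k$ be the space of zero-sum vectors on the half-edges of block $k$. The columns of $U$ belonging to block $k$ span a space that contains $y_k$. Hence, $\omega$ is a unit vector in

$$
\mathcal W=\bigotimes_k\bigl(y_k\wedge\Lambda^{N_k-1}E_k\bigr).
$$

Every exterior power of the zero-sum representation of a symmetric group is irreducible over $\mathbb C$ [12]. Thus, $\mathcal W$ is irreducible for the product of the $K$ symmetric groups. By Schur's lemma, $\mathbb E\,\omega\omega^\top$ is the projection onto $\mathcal W$ divided by $\dim\mathcal W=\prod_k\binom{h_k-1}{N_k-1}$.

Write $Q$ in an orthonormal basis consisting of the $y_k$ and of bases of the $E_k$. The trace of $\Lambda^NQ$ over $\mathcal W$ is the sum of the principal minors that omit exactly $h_k-N_k=\kappa_kh_k$ basis vectors of each $E_k$, and no $y_k$. The matrix $t-YtY^\top$ equals $t_k$ on $E_k$ and zero on $y_k$. This sum of minors is therefore the coefficient of $\prod_kt_k^{\kappa_kh_k}$ in $\det(Q+t-YtY^\top)=F_N$, which proves Eq. (8).

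If $\phi$ and all the $t_k$ lie in the upper half-plane, $Q+t-YtY^\top$ has a positive definite imaginary part, so $F_N\ne0$. By the theorems of Gauss–Lucas and Hurwitz, this property is preserved by differentiation and by setting a variable to zero, unless the result vanishes identically [6]. Since $\chi_N$ is real and monic, all its roots are real.

### 2. The saddle point

Each $T_k$ is a multiple of a weighted harmonic mean of the concave, nondecreasing functions $a_k-1/a_l$. Hence, $T$ is concave and nondecreasing, and $T(a)<\kappa a$. With $g_{kl}=(a_k-1/a_l)^{-1}$, its Jacobian $L$ is the nonnegative matrix given by

$$
(Lu)_k=\frac{\kappa_k}{G_k^2}\sum_lP_{kl}\,g_{kl}^2\Bigl(u_k+\frac{u_l}{a_l^2}\Bigr). \tag{A1}
$$

We denote its spectral radius by $\rho(L)$.

*Above the edge.* For $\phi>\lambda_{\rm b}$, the set of subsolutions $\{b\in\mathcal A:b\le\phi/c+T(b)\}$ is nonempty, and its elements satisfy $b_k\le\phi$. Let $a(\phi)$ be its componentwise supremum. By monotonicity, both $a(\phi)$ and $\phi/c+T(a(\phi))$ are subsolutions, so they are equal. Thus, $a(\phi)$ is the largest solution of Eq. (5). It is nondecreasing in $\phi$. It is also concave, and hence continuous, because $T$ is concave.

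Take $\lambda_{\rm b}<\phi_1<\phi$ and $u=a(\phi)-a(\phi_1)\ge0$. Concavity of $T$ gives $u\ge(\phi-\phi_1)/c+Lu$, with $L$ evaluated at $a(\phi)$. Therefore,

$$
u>0,\qquad Lu<u,\qquad\text{and so}\qquad\rho(L)<1. \tag{A2}
$$

By the implicit function theorem, $a(\phi)$ is analytic and $a'=La'+1/c$.

*At the edge.* As $\phi\downarrow\lambda_{\rm b}$, the solution decreases to a limit $a^*$. This limit is positive, because $a_k>1/a_l\ge1/\phi$ whenever $P_{kl}>0$.

Suppose that $a^*\notin\mathcal A$. Set $u_k=a_k$ if $a_k^*a_l^*=1$ for some $l$ with $P_{kl}>0$, and $u_k=0$ otherwise. When $u_k\neq0$, the sum in Eq. (A1) is dominated by the terms with $g_{kl}\to\infty$, and in these terms $u_k+u_l/a_l^2=(2+o(1))u_k$. Since $\sum_lP_{kl}g_{kl}^2\ge G_k^2$ and $\kappa_k\ge2/3$, we obtain $Lu\ge(4/3-o(1))u$. This contradicts $\rho(L)<1$.

Thus, $a(\lambda_{\rm b}):=a^*$ belongs to $\mathcal A$ and solves Eq. (5). If $\rho(L)<1$ held there, the implicit function theorem would give solutions with $\phi<\lambda_{\rm b}$, contrary to Eq. (6). Hence,

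$$
\rho(L)=1\ \text{ at }\lambda_{\rm b},\qquad \max_ka_k'(\phi)\to\infty\ \text{ as }\phi\downarrow\lambda_{\rm b}. \tag{A3}
$$

The second statement follows because $La'=a'-1/c$ implies $\rho(L)\le1-\min_k(c_ka_k')^{-1}$.

### 3. Evaluation of the coefficient

Write $N=nN_0$. In this subsection, $J$ and $h_k$ refer to size $N_0$. Let $q(t)=\det(\phi/c+t-J)$. The corresponding determinant at size $N$ is $q^n$, and $R$ does not depend on the size. The matrix determinant lemma gives

$$
F_N=q(t)^n\det\bigl(I+(C-t)R(\phi/c+t)\bigr)=q(t)^{n-1}F_{N_0}.
$$

Fix $\phi>\lambda_{\rm b}$, and put $a=a(\phi)$ and $r=T(a)$. We apply Cauchy's formula to Eq. (8) on the torus $t_k=r_ke^{i\theta_k}$. Up to a positive constant depending only on $N$, the result is

$$
\chi_N(\phi)\propto e^{N\Psi(\phi)}\int_{[-\pi,\pi]^K}\psi(\theta)^{n-1}f(\theta)\,d\theta ,
$$

where

$$
e^{N_0\Psi}=\frac{q(r)}{\prod_kr_k^{\kappa_kh_k}},\qquad
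\psi=\frac{q(t)}{q(r)}e^{-i\sum_k\kappa_kh_k\theta_k},\qquad
f=\frac{F_{N_0}(t)}{q(r)}e^{-i\sum_k\kappa_kh_k\theta_k}.
$$

We have $\psi(0)=1$ and $f(0)=\det R\,\det H$. At $t=r$, we also have $r_k\partial_k\log q=r_kh_kG_k=\kappa_kh_k$. It follows that $\nabla\psi(0)=0$ and

$$
\Psi'(\phi)=\sum_kp_kG_k=\sum_k\frac{p_k\kappa_k}{a_k-\phi/c_k}. \tag{A4}
$$

We next show that $\theta=0$ dominates the integral. Let $z_k=e^{i\theta_k}-1$, and take $u$ from Eq. (A2). Then $q(t)/q(r)=\det X$, where

$$
X=I+u^{1/2}(a-J)^{-1}u^{-1/2}\,rz .
$$

Applying $\log x\le x-1$ to the eigenvalues of $X^*X$ gives $\log|\det X|^2\le\operatorname{tr}(X^*X-I)$. For a half-edge of block $k$ whose partner is in block $l$, the column of $(a-J)^{-1}$ has the diagonal entry $g_{kl}$ and one other nonzero entry, $g_{kl}/a_l$. Using $2\operatorname{Re}z_k=-|z_k|^2$ and Eq. (A1), we find

$$
\begin{aligned}
\log|\psi|^2&\le\sum_kh_k|z_k|^2\Bigl[-r_kG_k+\frac{r_k^2}{u_k}\sum_lP_{kl}g_{kl}^2\Bigl(u_k+\frac{u_l}{a_l^2}\Bigr)\Bigr]\\
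&=-\sum_k\kappa_kh_k|z_k|^2\Bigl(1-\frac{(Lu)_k}{u_k}\Bigr).
\end{aligned}
$$

By Eq. (A2), $|\psi|\le1-\delta|\theta|^2$ on the whole cube, for some $\delta>0$.

This bound persists, with $\delta/2$, when $\phi$ moves by a small complex amount $\zeta$. Indeed, the identities $\psi(0)=1$ and $\nabla\psi(0)=0$ continue analytically, so $\psi$ changes by $O(|\zeta||\theta|^2)$. Rescaling $\theta$ by $n^{-1/2}$ and using dominated convergence, we obtain

$$
\chi_N(\phi)=Z_N\,e^{N\Psi(\phi)}\bigl[\gamma(\phi)\det H(\phi)+o(1)\bigr] \tag{A5}
$$

uniformly in a small complex disk around any point of $(\lambda_{\rm b},\infty)$. Here, $Z_N>0$ is a constant, and

$$
\gamma=\det R\int_{\mathbb R^K}e^{\theta^\top\nabla^2\psi(0)\theta/2}\,d\theta
$$

is analytic. For real $\phi$, the Hessian is real and negative definite, so $\gamma>0$. None of $Z_N$, $\Psi$, and $\gamma$ depends on $C$.

### 4. Location of the roots

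For $\mu\in\mathbb R^K$, the number $\mu^\top R^{-1}\mu$ is the minimum of $y^\top(a-J)y$ subject to $Y^\top y=\mu$. Writing $y=Y\mu+\xi$ and using Eq. (5), we get

$$
\mu^\top H\mu=\mu^\top(\phi/c+C)\mu+\min_{Y^\top\xi=0}\bigl[\xi^\top a\,\xi-(Y\mu+\xi)^\top J(Y\mu+\xi)\bigr]. \tag{A6}
$$

Each eigenvalue of $H$ therefore increases strictly to infinity with $\phi$, and $\det H$ has at most $K$ distinct zeros. The roots of $\chi_N$ are real, and they are uniformly bounded because $\|M_C\|$ is. Hurwitz's theorem applied to Eq. (A5) now proves the first part of Theorem 1.

Let $\phi_1,\dots,\phi_N$ be the roots. At a point $\phi>\lambda_{\rm b}$ with $\det H(\phi)\ne0$, two logarithmic derivatives of Eq. (A5) give

$$
\frac1N\sum_j\frac1{(\phi-\phi_j)^2}\longrightarrow-\Psi''(\phi).
$$

Suppose that, along a subsequence, only $o(N)$ roots lie within $\delta$ of $\lambda_{\rm b}$. By the first part, only $O(1)$ roots lie higher, and all the roots stay away from $\phi$. Then $-\Psi''(\phi)\le\delta^{-2}$ for every such $\phi$. However, Eqs. (A3) and (A4), together with $a'\ge1/c$, show that $-\Psi''(\phi)\to\infty$ as $\phi\downarrow\lambda_{\rm b}$. This contradiction proves the second part. ∎

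## Appendix B: Derivation of the detectability limit of the overlapping SBM

This appendix proves Theorem 2.

*Bulk edge.* Let $\bar L$ be the $2\times2$ matrix by which $L$ acts on vectors $(u_1,u_2,u_1)$. A nonnegative Perron vector of $L$ can be symmetrized, so $\rho(\bar L)=\rho(L)$. Substituting Eq. (2) into Eq. (A1) gives

$$
\begin{pmatrix}D_{11}&\dfrac{\alpha}{(a_1a_2-1)^2}\\[2mm] \dfrac{2}{(a_1a_2-1)^2}&D_{22}\end{pmatrix}
=\operatorname{diag}\Bigl(\frac{(1+\alpha+\epsilon)G_1^2}{\kappa_1},\frac{(2+\sigma\alpha)G_2^2}{\kappa_2}\Bigr)(\bar L-I).
$$

Thus, $D$ is a positive continuous multiple of $\det(I-\bar L)$. Statement 1 follows from Eqs. (A2) and (A3).

*Isolated root.* Let $s=(1,0,-1)^\top/\sqrt2$. It is an eigenvector of $R$ and is orthogonal to $w$. For $C=ww^\top$, Eqs. (4) and (7) give $Hs=\eta s$, where

$$
\eta(\phi)=\Bigl(G_1+\frac{\Gamma}{a_1^2-1}\Bigr)^{-1}-\frac{\kappa_1}{G_1}.
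$$

The equation $\eta=0$ is Eq. (10). By Eq. (A6), $\eta$ increases strictly to infinity.

Now take $C=ww^\top-(\tau/c_1)ss^\top+\nu(I-ss^\top)$. Since $S^\top Ys=\sqrt{c_1}\,x_0$, we have

$$
M_C=M+\tau x_0x_0^\top-\nu\Delta,
$$

where $\Delta$ is symmetric, with kernel $\mathcal X$ and nonzero eigenvalues $c_1,c_2$. Hence, $\chi_N$ is quadratic in $\nu$, and its leading coefficient is $c_1c_2$ times the restricted polynomial of Theorem 2. That polynomial is real-rooted, being a nonzero limit of real-rooted polynomials.

The coefficient of $\nu^2$ in $\det H$ is $\eta-\tau/c_1$. Taking a second difference in $\nu$, we obtain Eq. (A5) for the restricted polynomial, with $\eta-\tau/c_1$ in place of $\det H$ and a rescaled $Z_N$. The argument of Appendix A 4 applies unchanged. The bulk edge is therefore $\lambda_{\rm b}$, and $\lambda(\tau)$ is the solution of $c_1\eta=\tau$ if there is one, and $\lambda_{\rm b}$ otherwise. Setting $\tau=0$ proves statement 2.

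*Order parameter.* If $\lambda_{\rm iso}$ does not exist, then $\eta(\lambda_{\rm b})>0$, and $\lambda(\tau)=\lambda_{\rm b}$ for small $\tau$.

Otherwise, we differentiate Eq. (A6) with $\mu=s$. This gives $c_1\eta'=1+c_1\xi^\top a'\xi$, where $\xi$ is the unique minimizer, which is continuous on $[\lambda_{\rm b},\infty)$. The minimizer can vanish only if $JYs$ is constant on each block. Since $JYs$ takes both signs on block 2, we have $\xi\ne0$. Moreover,

$$
\begin{pmatrix}a_1'\\a_2'\end{pmatrix}
=\frac1{\det(I-\bar L)}
\begin{pmatrix}1-\bar L_{22}&\bar L_{12}\\ \bar L_{21}&1-\bar L_{11}\end{pmatrix}
\begin{pmatrix}1/c_1\\1/c_2\end{pmatrix}.
$$

The numerator is strictly positive on $[\lambda_{\rm b},\infty)$, because $\bar L_{12},\bar L_{21}>0$ and $\bar L_{kk}\le\rho(\bar L)\le1$. Therefore, $c_1\eta'=1+\beta/D$, with $\beta$ positive and continuous on that interval. Inverting $c_1\eta(\lambda(\tau))=\tau$ proves statement 3, including the case $D=0$. ∎

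## Appendix C: Accuracy of the EMA and the large-degree limit

We use the identity $c_k(a_k-T_k)=a_k+(c_k-1)\hat a_k$. We also note that $\hat a_k=a_k-1/G_k$ is the mean of the numbers $1/a_l$ with weights $P_{kl}g_{kl}/G_k$.

### 1. Proof of Proposition 3

At the constant vector $a_k=\sqrt{c_*-1}$, the $k$th expression in Eq. (6) is $a_k+(c_k-1)/a_k$. It equals $2\sqrt{c_*-1}$ on the blocks of degree $c_*$ and is smaller on the others. Raising $a$ slightly on the latter blocks strictly increases $T_k$ on the former. Hence, $\lambda_{\rm b}<2\sqrt{c_*-1}$.

Choose a block $k$ of degree $c_*$, and note that $P_{kk}>0$. Fix a radius $\ell$ and $j$ nodes of $V_k$, and expose the pairing around these nodes to depth $\ell+1$. Only a bounded number of half-edges are exposed. With probability $1-o(1)$, they form disjoint trees. Each exposed half-edge of block $k$ leads to block $k$ with conditional probability $P_{kk}+o(1)$. The events that the $j$ balls of radius $\ell$ lie in $V_k$ are thus asymptotically independent, with a common positive limiting probability. Because $j$ is arbitrary, with probability $1-o(1)$ the graph contains three disjoint, mutually nonadjacent copies of the radius-$\ell$ ball of the $c_*$-regular tree.

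On radial vectors, the adjacency matrix of this ball is tridiagonal of size $\ell+1$, with off-diagonal entries at least $\sqrt{c_*-1}$. Its largest eigenvalue is therefore at least $2\sqrt{c_*-1}\cos\frac{\pi}{\ell+2}$. The span of the three leading eigenvectors contains a nonzero vector of $\mathcal X$, and $x^\top Mx=x^\top Ax$ on $\mathcal X$. Since $\|M\|\le c_*$, we may take expectations and then let $\ell\to\infty$.

Finally, condition on the block of the partner of every half-edge. The graph is then a union of independent ordinary and bipartite configuration models. With bounded degrees and a diverging number of edges, each such model is simple with probability bounded away from zero [13]. Events of probability $1-o(1)$ therefore keep that property when the graph is conditioned to be simple. ∎

### 2. Proof of Eqs. (13) and (14)

Let $c_1$ be large and $c_1\Gamma/2\le\phi\le2c_1\Gamma$. The constant vector $\phi/2$ is a strict subsolution, so $\phi>\lambda_{\rm b}$ and $\phi/2\le a_k\le\phi$. Consequently, $\hat a_k=O(1/c_1)$, $a_k=\phi-O(1)$, and $\hat a_1=1/a_1+O(c_1^{-2})$. Equation (10) becomes $a_1+O(c_1^{-2})=(c_1-1)\Gamma$, which has a solution in this range by continuity. Substitution into $\phi=a_1+(c_1-1)\hat a_1$ gives Eq. (13).

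For Eq. (14), the upper bound follows by inserting $a=\sqrt{c_1}\,b$ into Eq. (6), with $b$ fixed. The lower bound follows from $\hat a_k\ge\sum_lP_{kl}/a_l$, which is the inequality between the harmonic and arithmetic means of the numbers $a_k-1/a_l$. ∎
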